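\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amssymb,enumerate,a4wide}
\usepackage[bookmarks=false]{hyperref}

\newcommand{\RR}{\mathbb R}
\newcommand{\EE}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\XX}{\mathcal X}
\newcommand{\YY}{\mathcal Y}
\newcommand{\GG}{\mathcal G}
\newcommand{\CC}{\mathcal C}
\newcommand{\fd}{f^\dagger}
\newcommand{\la}{\lambda}
\newcommand{\eps}{\varepsilon}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\inner}[1]{\langle #1\rangle}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\title{Nonlinear sparse inverse learning and the smoothness threshold\\ for $\ell^1$-regularization}
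\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the recovery of an $s$-sparse vector in $\RR^N$ from $n\ll N$ random samples of its image under a nonlinear forward operator. The operator is stable in mean square, and its partial derivatives are bounded and $\alpha$-H\"older continuous with respect to the $\ell^1$ norm. No linear structure is assumed.

We prove that $\alpha=1/2$ is a sharp threshold. For $\alpha\ge1/2$, $\ell^1$-regularization gives exact and stable recovery from $O(s\log^2s\log N)$ samples, which is the best order known for linear operators. For $\alpha>1/2$ it also attains the rate $\sqrt{s\log N/n}$ of the linear Lasso under random noise. For $0<\alpha<1/2$ the worst-case sample size is, up to logarithms, $s^{1/(2\alpha)}$ for $\ell^1$-regularization and $s^{2-2\alpha}$ for the best estimator. Below the threshold, therefore, no method has linear sample complexity, and $\ell^1$-regularization is polynomially suboptimal. Under a Lipschitz condition alone it can need order $N/\log N$ samples to find a single nonzero entry.

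The main tool is a nonlinear version of Maurey's empirical method. As applications, we obtain sample sizes nearly linear in the sparsity for inverse scattering in a layered medium with all multiple reflections, and for the identification of a reaction coefficient from point values of one solution.
\end{abstract}

\section{Introduction}

In statistical inverse learning, an unknown $\fd$ is seen through a forward operator $A$ at random design points:
\[
y_i=A(\fd)(x_i)+\eps_i,\qquad i=1,\dots,n.
\]
When $\fd$ is sparse, the usual estimator minimizes
\begin{equation}\label{eq:J}
J_\la(f):=\frac1n\sum_{i=1}^n\norm{A(f)(x_i)-y_i}^2+\la\norm f_1 .
\end{equation}
Abhishake, Bubba, Helin and Ratti \cite{ABHR} analyze this estimator for nonlinear operators with values in a reproducing kernel Hilbert space (RKHS). Their hypotheses imply the two estimates
\begin{equation}\label{eq:two}
\sup_x\norm{A(f)(x)-A(g)(x)}\le K\norm{f-g}_1,\qquad
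\norm{f-g}_{w,2}\le L\norm{A(f)-A(g)}_{L^2(\mu)},
\end{equation}
where $\mu$ is the design distribution and $\norm\cdot_{w,2}$ is a weighted $\ell^2$ norm.

For linear $A$, these two estimates are all that compressed sensing needs. With unit weights, $\ell^1$ minimization then recovers an $s$-sparse vector in $\RR^N$ from $O(s\log^2s\log N)$ samples \cite{BDJR}. This guarantee, with far fewer samples than unknowns, is a principal reason to use the $\ell^1$ penalty. Whether such a theory exists for general nonlinear measurements was asked by Strohmer \cite{Strohmer} and, for inverse problems, by Alberti, Felisi, Santacesaria and Trapasso \cite[Section~1.4]{AFST}.

We answer this question for operators satisfying \eqref{eq:two}. The two estimates alone do not suffice. The deciding quantity is the H\"older exponent $\alpha$ of the derivative of $f\mapsto A(f)(x)$, and the linear sample complexity survives exactly when $\alpha\ge1/2$.

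\medskip
Our contributions are the following.
\begin{enumerate}[(i)]
\item For $\alpha\ge1/2$ we prove exact and stable recovery from $O(s\log^2s\log N)$ samples. For $\alpha>1/2$ the classical choice $\la\asymp\sqrt{\log N/n}$ is valid, with no extra logarithm (Theorem~\ref{thm:main}).
\item For $\alpha=1$, one random design serves all unknowns simultaneously. Under a tangential cone condition on the unsampled operator, the error bound extends to every stationary point of $J_\la$ (Theorem~\ref{thm:uniform}).
\item For $0<\alpha<1/2$ we determine the sample complexity of $\ell^1$-regularization and that of the best estimator. The exponents are $1/(2\alpha)$ and $2-2\alpha$ (Corollary~\ref{cor:optimal}).
\item We apply the theory to two nonlinear inverse problems, with no smallness condition on the nonlinearity (Section~\ref{sec:examples}).
\end{enumerate}

The threshold has a simple origin. Write a point $f$ of the unit $\ell^1$ ball as the mean of a random vertex, and let $U_m$ be the average of $m$ independent copies of that vertex. Although $\norm{U_m-f}_1$ may be close to $2$, a smooth function can hardly distinguish $U_m$ from $f$. Its value fluctuates by $O(m^{-1/2})$ and has bias $O(m^{-\alpha})$. Only the bias is due to nonlinearity, and it is harmless when $\alpha\ge1/2$.

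\subsection{Comparison with Existing Results}

\paragraph{Sparse Statistical Inverse Learning.}
The estimator, the weighted stability condition and the weighted notion of sparsity used here come from \cite{ABHR}, which builds on the deterministic theory of Miller and Hohage \cite{MH}. In \cite{ABHR} the sampling error is controlled by the effective dimension of the RKHS. This forces the weighted sparsity of a vector to be at least of the order of its largest active index (Remark~\ref{rem:rkhs}), so the regime $s\le n\ll N$ with arbitrary support is not covered. We retain \eqref{eq:two} and dispense with the RKHS.

\paragraph{Linear Compressed Sensing.}
For bounded orthonormal and Riesz systems, a line of work \cite{CT,RV,Bourgain,HR,BDJR} led to the sample size $s\log^2s\log N$. Weighted sparsity is treated in \cite{RW} and linear ill-posed problems in \cite{AFST,AFST2}. The sharpest of these bounds rest on Maurey's empirical method \cite{Pisier}, applied to linear functionals. Our passage from covering estimates to a comparison of norms follows the level-set arguments of \cite{Bourgain,HR,BDJR}. The new ingredient is the covering estimate for nonlinear classes.

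\paragraph{Nonlinear Compressed Sensing.}
Blumensath \cite{Blumensath} and Ehler, Fornasier and Sigl \cite{EFS} prove recovery under conditions of restricted isometry type on the \emph{sampled} map; see also the recent framework of Chen and Maleki \cite{CM}. Such conditions have to be verified for each measurement model. We derive them from properties of the unsampled operator, and we determine how much regularity this takes.

\paragraph{The Lasso in Nonlinear Models.}
Van de Geer \cite{vdG} asks whether $\la\asymp\sqrt{\log N/n}$ remains appropriate in nonlinear models. She proves that it does for losses depending on a fixed number of linear forms. Her bound for general nonlinear dependence requires $N\le n$ and contains a condition number. Proposition~\ref{prop:noise} gives the desired order in least-squares regression, with neither restriction, when $\alpha>1/2$. Remark~\ref{rem:noise} shows that this bound fails for $\alpha<1/2$.

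\paragraph{Smooth Functionals and Overfitting.}
Our bias estimate is a Lindeberg replacement argument. Related expansions for functionals of empirical measures appear in \cite{CST,JT}, and a H\"older exponent above $1/2$ occurs in the central limit theorem of Jourdain and Tse \cite{JT}. Our counterexamples attach independent random perturbations to the words of a code, a device used by Feldman \cite{Feldman} to show that empirical risk minimization overfits for Lipschitz losses. In Euclidean geometry his example can be made smooth. In $\ell^1$ geometry, our upper bounds show that smoothness prevents this kind of overfitting.

\paragraph{Summary Comparison.}
Table~\ref{tab} lists the sample sizes.

\begin{table}[ht]
\centering\small
\renewcommand{\arraystretch}{1.3}
\caption{Worst-case sample sizes for $s$-sparse recovery with unit weights, up to logarithmic factors.}
\label{tab}
\begin{tabular}{llcc}
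\hline
Reference & Operator & $\ell^1$-regularization & Best estimator\\
\hline
\cite{CT,RV,BDJR} & Linear & $s$ & $s$\\
This work & Nonlinear, $1/2\le\alpha\le1$ & $s$ & $s$\\
This work & Nonlinear, $0<\alpha<1/2$ & $s^{1/(2\alpha)}$ & $s^{2-2\alpha}$\\
This work & Nonlinear, Lipschitz & at least $N$ & at least $s^2$\\
\hline
\end{tabular}
\end{table}

\paragraph{Organization.}
Section~\ref{sec:setting} states the assumptions, and Section~\ref{sec:maurey} develops the nonlinear empirical method. Upper and lower bounds are proved in Sections~\ref{sec:upper} and~\ref{sec:lower}. Section~\ref{sec:examples} contains the examples, and Section~\ref{sec:discussion} discusses the limits of the results. The appendix proves the norm comparison lemma.

\paragraph{Notations.}
We write $B$ for the closed unit $\ell^1$ ball of $\RR^N$, $N\ge2$, and $V=\{\pm e_1,\dots,\pm e_N\}$ for its vertices. The restriction of $f$ to an index set $T$ is $f_T$. The positive constants $C,c$ may change from line to line and, unless stated otherwise, depend only on $\alpha$. The failure probability is $\eta\in(0,1/2]$, and $\ell:=\log(N/\eta)$.

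\section{Problem Setting and Main Assumptions}\label{sec:setting}

\subsection{General Framework}

Let $(\XX,\mu)$ be a probability space and $\YY$ a separable real Hilbert space with norm $\norm\cdot$. The operator $A$ assigns a measurable function $A(f):\XX\to\YY$ to each $f\in3B$, and we put $A_x(f):=A(f)(x)$. Given $x_1,\dots,x_n$ with empirical measure $\mu_n$, we denote the norms of $L^2(\mu;\YY)$ and $L^2(\mu_n;\YY)$ by $\norm\cdot_\mu$ and $\norm\cdot_n$. The latter, and its inner product $\inner{\cdot,\cdot}_n$, are also used on $\YY^n$.

The unknown is $\fd\in B$; any other a priori radius is reduced to this by rescaling. We observe
\begin{equation}\label{eq:model}
y_i=A_{x_i}(\fd)+\eps_i+b_i,\qquad \norm b_n\le\delta .
\end{equation}
The perturbation $b$ is arbitrary. It can, for example, absorb the error made by truncating an infinite sequence to $N$ entries. We write $\hat f_\la$ for any minimizer of \eqref{eq:J} over the compact set $B$. For exact data we also consider
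\begin{equation}\label{eq:BP}
\text{minimize }\norm f_1\text{ over }f\in B\quad\text{subject to}\quad A_{x_i}(f)=y_i,\quad i=1,\dots,n.
\end{equation}

\subsection{Noise Assumption}

\begin{assumption}[Sub-Gaussian noise]\label{ass:noise}
The pairs $(x_i,\eps_i)$ are i.i.d., $x_i\sim\mu$, $\EE[\eps_i\mid x_i]=0$, and $\EE[\exp(\norm{\eps_i}^2/\Sigma^2)\mid x_i]\le2$. The value $\Sigma=0$ means that $\eps=0$.
\end{assumption}

Conditionally on the design, the usual sub-Gaussian estimates give, for fixed $g\in\YY^n$ and $t>0$,
\begin{equation}\label{eq:subg}
\PP\Big(|\inner{\eps,g}_n|>C\Sigma\norm g_n\sqrt{t/n}\Big)\le2e^{-t},\qquad
\PP(\norm\eps_n>2\Sigma)\le e^{-n}.
\end{equation}

\subsection{Smoothness Assumptions}

\begin{definition}
Let $0\le\alpha\le1$. A $C^1$ map $\psi$ from a ball of $\RR^N$ to $\YY$ is \emph{$(K,\alpha)$-smooth} if, for all $f,g$ in that ball and all $j$,
\[
\norm{\partial_j\psi(f)}\le K,\qquad \norm{\partial_j\psi(f)-\partial_j\psi(g)}\le K\norm{f-g}_1^\alpha .
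\]
\end{definition}

Such a map is $K$-Lipschitz for the $\ell^1$ norm and satisfies
\begin{equation}\label{eq:taylor}
\norm{\psi(f+h)-\psi(f)-\psi'(f)h}\le K\norm h_1^{1+\alpha}.
\end{equation}
For $\alpha=0$ the second condition follows from the first, up to a factor $2$. If all first and second partial derivatives are bounded by $K$, then $\psi$ is $(K,1)$-smooth. Only the individual entries of the Hessian enter, not its spectral norm.

\begin{assumption}[Pointwise smoothness]\label{ass:smooth}
There is $K\ge1$ such that $A_x$ is $(K,\alpha)$-smooth on $3B$ for every $x\in\XX$.
\end{assumption}

\begin{assumption}[Weighted stability]\label{ass:stable}
There are weights $w_j>0$ and $L\ge1$ such that
\[
\norm{f-g}_{w,2}:=\Big(\sum_jw_j^2(f_j-g_j)^2\Big)^{1/2}\le L\norm{A(f)-A(g)}_\mu,\qquad f,g\in B.
\]
\end{assumption}

\subsection{Sparsity and Rate Functions}

For $s\ge1$ we set
\[
\sigma_s(f):=\min\Big\{\norm{f_{T^c}}_1:\ \sum_{j\in T}w_j^{-2}\le s\Big\},\qquad \bar s:=K^2L^2s .
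\]
With unit weights, $\sigma_s(f)=0$ means that $f$ has at most $s$ nonzero entries. The sample size and the regularization parameter will be expressed through
\[
\Gamma_\alpha(s):=\begin{cases}s\log^2(2s),&\alpha\ge\frac12,\\ s^{1/(2\alpha)},&0<\alpha<\frac12,\end{cases}
\qquad
\gamma_\alpha(t):=\begin{cases}t^{1/2},&\alpha>\frac12,\\ t^{1/2}\log(e/t),&\alpha=\frac12,\\ t^\alpha,&0<\alpha<\frac12.\end{cases}
\]

\section{A Nonlinear Empirical Method}\label{sec:maurey}

In this section and the next, $0<\alpha\le1$. We use two standard facts \cite{BLM}. Let $F$ be a $\YY$-valued function of $m$ independent variables, and let $F^{(i)}$ be obtained by resampling the $i$th one. The Efron--Stein inequality, applied coordinatewise, gives
\begin{equation}\label{eq:ES}
\EE\norm{F-\EE F}^2\le\frac12\sum_{i=1}^m\EE\norm{F-F^{(i)}}^2 .
\end{equation}
If changing one variable changes $F$ by at most $a$, then \eqref{eq:ES} and McDiarmid's inequality for $\norm{F-\EE F}$ give
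\begin{equation}\label{eq:McD}
\EE\norm{F-\EE F}^2\le ma^2,\qquad \PP\big(\norm{F-\EE F}>a\sqrt{2mt}\big)\le e^{-t}\quad(t\ge1).
\end{equation}

\subsection{Smooth Maps of Empirical Means}

\begin{lemma}\label{lem:bias}
Let $\psi$ be $(K,\alpha)$-smooth on a ball $D\subset3B$. Let $U$ be the average of $m$ i.i.d.\ vectors $Z_i$ with mean $f$, taking finitely many values in $D$. Then
\[
\norm{\EE\psi(U)-\psi(f)}\le36Km^{-\alpha},
\]
and, for $t\ge1$,
\[
\PP\Big(\norm{\psi(U)-\psi(f)}>CK\big(m^{-\alpha}+\sqrt{t/m}\big)\Big)\le e^{-t}.
\]
\end{lemma}

\begin{proof}
Put $W_i=(Z_1+\dots+Z_i+(m-i)f)/m\in D$, so that $W_0=f$ and $W_m=U$. The increment $W_i-W_{i-1}=(Z_i-f)/m$ is centered, independent of $W_{i-1}$, and of $\ell^1$ norm at most $6/m$. By \eqref{eq:taylor},
\[
\norm{\EE\psi(W_i)-\EE\psi(W_{i-1})}\le K(6/m)^{1+\alpha}.
\]
Summation proves the first claim. The second follows from \eqref{eq:McD} with $a=6K/m$.
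\end{proof}

Every $f\in B$ is the mean of a probability distribution on $V$. Fix one, and let $U_m(f)$ be the average of $m$ independent samples from it. This vector lies in a set $V_m\subset B$ that does not depend on $f$ and has at most $(2N)^m$ elements.

The next lemma shows that the fluctuation of $\psi(U_m(f))$ is linear up to order $m^{-\alpha}$. This does not follow directly from \eqref{eq:taylor}, because $\norm{U_m(f)-f}_1$ need not be small.

\begin{lemma}\label{lem:delta}
Let $\psi$ be $(K,\alpha)$-smooth on $B$, let $f\in B$, and put $U=U_m(f)$. Then
\[
\EE\norm{\psi(U)-\psi(f)-\psi'(f)(U-f)}^2\le CK^2m^{-2\alpha}.
\]
\end{lemma}

\begin{proof}
Subtracting an affine map at most doubles $K$, so we may assume that $\psi(f)=0$ and $\psi'(f)=0$. By Lemma~\ref{lem:bias}, it suffices to bound the variance of $\psi(U)$.

Fix $z,z'\in V$ and put $\rho=m^{-1/2}$. Apply Lemma~\ref{lem:bias} to the vectors $(1-\rho)Z_i+\rho z$, and \eqref{eq:taylor} at $f$. This gives
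\[
\norm{\EE\psi(U+\rho(z-U))}\le CK(m^{-\alpha}+\rho^{1+\alpha}),
\]
and likewise for $z'$. On the other hand, \eqref{eq:taylor} at $U$ gives
\[
\norm{\psi(U+\rho(z-U))-\psi(U+\rho(z'-U))-\rho\,\psi'(U)(z-z')}\le CK\rho^{1+\alpha}.
\]
Taking expectations, dividing by $\rho$ and using $\alpha\le1$, we obtain
\[
\norm{\EE\psi'(U)(z-z')}\le CK(m^{1/2-\alpha}+m^{-\alpha/2})\le CKm^{1/2-\alpha}.
\]
Changing one $Z_i$ changes $\psi'(U)(z-z')$ by at most $CKm^{-\alpha}$. Hence \eqref{eq:McD} yields
\begin{equation}\label{eq:grad}
\EE\norm{\psi'(U)(z-z')}^2\le CK^2m^{1-2\alpha}.
\end{equation}

Now let $Z',Z''$ be two further independent samples, and obtain $U',U''$ from $U$ by substituting them for $Z_1$. By \eqref{eq:taylor},
\[
\norm{\psi(U')-\psi(U'')-m^{-1}\psi'(U)(Z'-Z'')}\le CKm^{-1-\alpha}.
\]
The pair $(Z',Z'')$ is independent of $U$. Therefore \eqref{eq:ES}, symmetry and \eqref{eq:grad} give
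\[
\EE\norm{\psi(U)-\EE\psi(U)}^2\le\frac m2\,\EE\norm{\psi(U')-\psi(U'')}^2\le CK^2m^{-2\alpha}.\qedhere
\]
\end{proof}

\subsection{Sampling and Noise Errors}

We measure the size of a class of functions by the following notion of weak covering.

\begin{definition}\label{def:H}
Let $\GG$ be a class of measurable functions $\XX\to\YY$. We denote by $H(\GG,\tau,\theta)$ the least value of $\log|\mathcal F|$ over finite families $\mathcal F$ of measurable functions with the following property: for each $g\in\GG$ there is a random element $F$ of $\mathcal F$ such that
\[
\PP(\norm{F(x)-g(x)}>\tau)\le\theta\qquad\text{for every }x\in\XX.
\]
\end{definition}

Lemma~\ref{lem:level} in the appendix turns a bound on $H$ into a comparison of $\norm\cdot_\mu$ and $\norm\cdot_n$ on $\GG$.

In the next two propositions, $(\psi_x)_{x\in\XX}$ is a measurable family of $(K,\alpha)$-smooth maps on $2B$ with $\psi_x(0)=0$, and $\psi(h)$ denotes the function $x\mapsto\psi_x(h)$.

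\begin{proposition}[Sampling error]\label{prop:sampling}
Let $0<\zeta\le1$ and
\begin{equation}\label{eq:nzeta}
n\ge C\big(\Gamma_\alpha(\zeta^{-2})\log N+\zeta^{-2}\log(1/\eta)\big).
\end{equation}
With probability at least $1-\eta$,
\[
\norm{\psi(h)}_\mu\le2\norm{\psi(h)}_n+\zeta K\norm h_1\qquad\text{for all }h\in2B.
\]
\end{proposition}

\begin{proof}
For $0<\rho\le2$ and $u\in B$, put
\[
\psi^\rho_x(u):=\psi_x(\rho u)/\rho=\int_0^1\psi_x'(t\rho u)u\,dt .
\]
The map $\psi_x^\rho$ is $(2K,\alpha)$-smooth on $B$, and $\norm{\psi^\rho_x(u)-\psi^{\rho'}_x(u)}\le K|\rho-\rho'|^\alpha$. The class
\[
\GG:=\{\psi^\rho(u)/K:\ 0<\rho\le2,\ u\in B\}
\]
is bounded by $1$ and contains $\psi(h)/(K\norm h_1)$ for every nonzero $h\in2B$.

Round $\rho$ up to a multiple $\rho'$ of $1/m$, and approximate $\psi^\rho(u)/K$ by $\psi^{\rho'}(U_m(u))/K$. There are at most $2m(2N)^m$ possible approximants. At each $x$, Lemma~\ref{lem:bias} bounds the error by $C(m^{-\alpha}+\sqrt{t/m})$ with probability at least $1-e^{-t}$. Thus, for $\tau\le1$ and $\theta\le1/e$,
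\begin{equation}\label{eq:H}
H(\GG,\tau,\theta)\le C\big(\tau^{-2}\log(1/\theta)+\tau^{-1/\alpha}\big)\log N .
\end{equation}
It follows that
\[
\zeta^{-2}\int_{c\zeta}^1\tau H(\GG,\tau,\zeta^2/16)\,d\tau\le C\,\Gamma_\alpha(\zeta^{-2})\log N,
\]
and Lemma~\ref{lem:level} with $q=2$ completes the proof.
\end{proof}

\begin{proposition}[Noise error]\label{prop:noise}
Suppose that Assumption~\ref{ass:noise} holds and $n\ge\ell$. Conditionally on the design, with probability at least $1-\eta$,
\[
|\inner{\eps,\psi(h)}_n|\le CK\Sigma\,\gamma_\alpha(\ell/n)\norm h_1\qquad\text{for all }h\in2B.
\]
\end{proposition}

\begin{proof}
Let $M$ be the largest power of two not exceeding $n/\ell$.

\smallskip\noindent\textbf{A single scale.}
Let $\varphi_x$ be $(K',\alpha)$-smooth on $B$ with $\varphi_x(0)=0$, and let $\ell'\ge\ell$. Define
\[
\Delta(v,v'):=\varphi\big(\tfrac{v+v'}2\big)-\tfrac12\varphi(v)-\tfrac12\varphi(v').
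\]
By \eqref{eq:subg} and a union bound, outside an event of probability $e^{-\ell'}/8$ we have
\begin{align*}
|\inner{\eps,\varphi(v)}_n|&\le CK'\Sigma\sqrt{\ell'/n}&&(v\in V),\\
|\inner{\eps,\Delta(v,v')}_n|&\le C\Sigma\sqrt{m\ell'/n}\,\norm{\Delta(v,v')}_n&&(v,v'\in V_m,\ m=1,2,4,\dots).
\end{align*}
Fix such a noise vector and any $u\in B$. Let $U_m,U_m'$ be independent copies of $U_m(u)$; the expectations below refer to these variables only. Since $(U_m+U_m')/2$ has the law of $U_{2m}$,
\[
\varphi(u)=\EE\varphi(U_1)+\sum_{m<M}\EE\Delta(U_m,U_m')+\big(\varphi(u)-\EE\varphi(U_M)\big),
\]
where $m$ runs over powers of two. Affine maps cancel in $\Delta$, so Lemma~\ref{lem:delta} gives $\EE\norm{\Delta(U_m,U_m')}_n\le CK'm^{-\alpha}$. Lemma~\ref{lem:bias} bounds the last term by $36K'M^{-\alpha}$. If $\norm\eps_n\le2\Sigma$, we conclude that
\begin{equation}\label{eq:scale}
\sup_{u\in B}|\inner{\eps,\varphi(u)}_n|
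\le CK'\Sigma\Big(\sqrt{\frac{\ell'}n}\sum_{m\le M}m^{1/2-\alpha}+M^{-\alpha}\Big)
\le CK'\Sigma\sqrt{\frac{\ell'}{\ell}}\,\gamma_\alpha(\ell/n).
\end{equation}

\smallskip\noindent\textbf{All scales.}
Write $\psi(h)=\psi'(0)h+r(h)$. The linear part is controlled by \eqref{eq:scale} with $\ell'=\ell$ and by homogeneity. For $k\ge0$ put $\rho_k=2^{1-k}$. The maps $u\mapsto r_x(\rho_ku)/\rho_k$ are $(K\rho_k^\alpha,\alpha)$-smooth on $B$, and we apply \eqref{eq:scale} to them with $\ell'=\ell+k$. For $\rho_k/2<\norm h_1\le\rho_k$, this gives
\[
|\inner{\eps,r(h)}_n|\le CK\Sigma\,\rho_k^\alpha\sqrt{1+k}\;\gamma_\alpha(\ell/n)\norm h_1 .
\]
The factor $\rho_k^\alpha\sqrt{1+k}$ is bounded in $k$. The exceptional events, including $\{\norm\eps_n>2\Sigma\}$, have total probability at most $2e^{-\ell}\le\eta$.
\end{proof}

For $\alpha=1$ the base point may vary as well. This gives a restricted isometry property for nonlinear operators. Put $\zeta_n:=\log(2n)\sqrt{\ell/n}$.

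\begin{proposition}\label{prop:pairs}
Suppose that Assumptions~\ref{ass:noise} and~\ref{ass:smooth} hold with $\alpha=1$.
\begin{enumerate}[(i)]
\item Let $1<q\le2$ and $0<\zeta\le1$, and assume \eqref{eq:nzeta} with $C$ depending on $q$. With probability at least $1-\eta$, for all $f,g\in B$, both $F=A(f)-A(g)$ and $F=A(f)-A(g)-A'(g)(f-g)$ satisfy
\[
\norm F_\mu\le q\norm F_n+\zeta K\norm{f-g}_1,\qquad \norm F_n\le q\norm F_\mu+\zeta K\norm{f-g}_1 .
\]
\item If $n\ge\ell$, then with probability at least $1-\eta$ we have $|\inner{\eps,A'(g)u}_n|\le CK\Sigma\zeta_n$ for all $g,u\in B$.
\end{enumerate}
\end{proposition}

\begin{proof}
For $g,u\in B$ and $0\le\rho\le2$, let $D_\rho(g,u):=\int_0^1A'(g+t\rho u)u\,dt$. For $\rho>0$ this equals $(A(g+\rho u)-A(g))/\rho$. At each $x$, it is bounded by $K$ and is $K$-Lipschitz in each of $g$, $u$ and $\rho$.

Let $m=k^2$, and choose $\rho'\in\{1/k,2/k,\dots,2\}$ within $1/k$ of $\rho$. Let $U=U_m(g)$ and $U'=U_m(u)$ be independent. Lemma~\ref{lem:bias}, applied to $U+\rho'U'$ and to $U$, shows that at each $x$
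\[
\norm{\EE D_{\rho'}(U,U')-D_{\rho'}(g,u)}\le\frac{72K}{m\rho'}\le\frac{72K}{\sqrt m}.
\]
By \eqref{eq:McD}, the pointwise error $D_{\rho'}(U,U')-D_\rho(g,u)$ has second moment at most $CK^2/m$, and its norm exceeds $CK\sqrt{t/m}$ with probability at most $e^{-t}$. There are at most $2k(2N)^{2m}$ approximants.

Consequently, the class of all functions $D_\rho(g,u)/(2K)$ and $(D_\rho-D_0)(g,u)/(2K)$ satisfies \eqref{eq:H} with $\alpha=1$. Lemma~\ref{lem:level}, with $\zeta/2$ in place of $\zeta$, proves (i).

The second moment bound shows that $\{D_0(g,u)/K\}$ has metric entropy at most $C\tau^{-2}\log N$ at radius $\tau$ in $\norm\cdot_n$. Apply Dudley's chaining bound for the sub-Gaussian process \eqref{eq:subg} down to radius $n^{-1/2}$, and bound the remainder by $n^{-1/2}\norm\eps_n$. This proves (ii).
\end{proof}

\section{Upper Bounds and Convergence Rates}\label{sec:upper}

We begin with a deterministic lemma, a form of the usual Lasso argument \cite{BRT}.

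\begin{lemma}\label{lem:basic}
Let $f,\fd\in\RR^N$, $h=f-\fd$, $\la>0$ and $d,\delta\ge0$. Suppose that
\begin{align}
\tfrac14d^2&\le C\delta^2+\tfrac\la2\norm h_1+\la(\norm\fd_1-\norm f_1),\label{eq:a}\\
\norm h_{w,2}&\le2Ld+\norm h_1/(8\sqrt s).\label{eq:b}
\end{align}
Then
\begin{equation}\label{eq:oracle}
\norm{f-\fd}_1+\sqrt s\,\norm{f-\fd}_{w,2}\le C\Big(\sigma_s(\fd)+L^2s\la+\frac{\delta^2}\la\Big).
\end{equation}
\end{lemma}

\begin{proof}
Let $E$ be the bracket in \eqref{eq:oracle}, and let $T$ attain $\sigma_s(\fd)$. We have
\[
\norm\fd_1-\norm f_1\le2\norm{h_T}_1+2\sigma_s(\fd)-\norm h_1,\qquad \norm{h_T}_1\le\sqrt s\,\norm h_{w,2}.
\]
Inserting these bounds and \eqref{eq:b} into \eqref{eq:a} gives
\[
\tfrac14d^2+\tfrac\la4\norm h_1\le C\delta^2+2\la\sigma_s(\fd)+4\la L\sqrt s\,d .
\]
The last term is at most $d^2/8+32\la^2L^2s$. Hence $d^2\le C\la E$ and $\norm h_1\le CE$. Since $L^2s\la\le E$, also $L\sqrt s\,d\le CE$, and \eqref{eq:b} gives the remaining bound.
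\end{proof}

We now state the main upper bound.

\begin{theorem}[Nonlinear sparse recovery]\label{thm:main}
Let Assumptions~\ref{ass:noise}--\ref{ass:stable} hold with $0<\alpha\le1$, let $\fd\in B$, and suppose that
\begin{equation}\label{eq:n}
n\ge C\big(\Gamma_\alpha(\bar s)\log N+\bar s\log(1/\eta)\big).
\end{equation}
Then the following hold with probability at least $1-\eta$.
\begin{enumerate}[(i)]
\item For every positive $\la\ge CK\Sigma\,\gamma_\alpha(\ell/n)$, every minimizer $\hat f_\la$ satisfies
\[
\norm{\hat f_\la-\fd}_1+\sqrt s\,\norm{\hat f_\la-\fd}_{w,2}\le C\Big(\sigma_s(\fd)+L^2s\la+\frac{\delta^2}\la\Big).
\]
\item If $\Sigma=\delta=0$, every solution $\hat f$ of \eqref{eq:BP} satisfies $\norm{\hat f-\fd}_1\le C\sigma_s(\fd)$. In particular, $\hat f=\fd$ when $\sigma_s(\fd)=0$.
\end{enumerate}
\end{theorem}

\begin{proof}
Apply Propositions~\ref{prop:sampling} and~\ref{prop:noise}, each with $\eta/2$, to $\psi_x(h)=A_x(\fd+h)-A_x(\fd)$ and $\zeta=1/(8\sqrt{\bar s})$. For $f\in B$ put $h=f-\fd$ and $d=\norm{\psi(h)}_n$. Proposition~\ref{prop:sampling} and Assumption~\ref{ass:stable} give \eqref{eq:b}.

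For $f=\hat f_\la$, the inequality $J_\la(f)\le J_\la(\fd)$ reads
\[
d^2\le2\inner{\eps+b,\psi(h)}_n+\la(\norm\fd_1-\norm f_1).
\]
By Proposition~\ref{prop:noise} and the choice of $\la$, the first term on the right is at most $\frac\la2\norm h_1+2\delta d$. As $2\delta d\le d^2/2+2\delta^2$, we obtain \eqref{eq:a}, and (i) follows from Lemma~\ref{lem:basic}.

A solution of \eqref{eq:BP} has $d=0$ and $\norm f_1\le\norm\fd_1$, so it satisfies \eqref{eq:a} for all $\la>0$. Letting $\la\to0$ in \eqref{eq:oracle} proves (ii).
\end{proof}

\begin{corollary}\label{cor:rate}
In Theorem~\ref{thm:main}, let $\alpha>1/2$, $\Sigma>0$, $\delta=0$ and $\sigma_s(\fd)=0$. For $\la=CK\Sigma\sqrt{\ell/n}$, with probability at least $1-\eta$,
\[
\norm{\hat f_\la-\fd}_{w,2}\le CKL^2\Sigma\sqrt{\frac{s\log(N/\eta)}n}.
\]
\end{corollary}

With unit weights and $N\ge s^2$, this is the minimax order of sparse \emph{linear} regression \cite{RWY}.

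For $\alpha=1$ more is true. Call $f\in B$ \emph{stationary} if the one-sided derivative of $J_\la$ at $f$ in the direction $g-f$ is nonnegative for all $g\in B$. Part (ii) below uses the tangential cone condition of \cite{HNS}. Its treatment of stationary points follows \cite{LW}.

\begin{theorem}[Uniform recovery and stationary points]\label{thm:uniform}
Let Assumptions~\ref{ass:noise}--\ref{ass:stable} hold with $\alpha=1$.
\begin{enumerate}[(i)]
\item If $\Sigma=0$ and \eqref{eq:n} holds, then with probability at least $1-\eta$ the conclusions of Theorem~\ref{thm:main} hold simultaneously for all $\fd\in B$ and all perturbations $b$.
\item Suppose that
\begin{equation}\label{eq:cone}
\norm{A(f)-A(g)-A'(g)(f-g)}_\mu\le\tfrac12\norm{A(f)-A(g)}_\mu,\qquad f,g\in B.
\end{equation}
If $\zeta_n\le c/\sqrt{\bar s}$ and $\la\ge C(K\Sigma\zeta_n+K^2\zeta_n^2)$, then with probability at least $1-\eta$ every stationary point of $J_\la$ satisfies \eqref{eq:oracle}.
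\end{enumerate}
\end{theorem}

\begin{proof}
For (i), replace Proposition~\ref{prop:sampling} by Proposition~\ref{prop:pairs}(i) in the preceding proof.

For (ii), use both parts of Proposition~\ref{prop:pairs} with $\eta/2$, $q^2=3/2$ and $\zeta=C\zeta_n$. Then \eqref{eq:nzeta} holds, and $\zeta\le1/(8\sqrt{\bar s})$ if $c$ is small. Let $f$ be stationary, and put
\[
h=f-\fd,\qquad F=A(f)-A(\fd),\qquad d=\norm F_n,\qquad z=\zeta K\norm h_1 .
\]
As before, \eqref{eq:b} holds. Passing from $\norm\cdot_n$ to $\norm\cdot_\mu$, using \eqref{eq:cone}, and passing back gives $\norm{A'(f)h-F}_n\le\frac34d+2z$. Stationarity in the direction $-h$ and convexity of the penalty give
\[
2\inner{F-\eps-b,A'(f)h}_n\le\la(\norm\fd_1-\norm f_1).
\]
By Proposition~\ref{prop:pairs}(ii), $2|\inner{\eps,A'(f)h}_n|\le\frac\la4\norm h_1$. Therefore
\[
\tfrac12d^2\le4zd+\tfrac72\delta d+4\delta z+\tfrac\la4\norm h_1+\la(\norm\fd_1-\norm f_1).
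\]
The first three terms on the right sum to at most $\frac14d^2+C\delta^2+Cz^2$. Since $\norm h_1\le2$, the choice of $\la$ ensures $Cz^2\le\frac\la4\norm h_1$. Thus \eqref{eq:a} holds, and Lemma~\ref{lem:basic} applies.
\end{proof}

Below the threshold, a search over sparse vectors needs fewer samples than \eqref{eq:n}.

\begin{theorem}[Sparse least squares]\label{thm:l0}
Let Assumptions~\ref{ass:noise}--\ref{ass:stable} hold with $0<\alpha<1/2$, unit weights and $\Sigma=0$. Let $\fd\in B$ be $s$-sparse, $s\le N$, and let $\tilde f$ minimize $\norm{A(f)-y}_n$ over the $s$-sparse $f\in B$. If
\[
n\ge C\big(s^{2-2\alpha}\log N+s\log(1/\eta)\big),\qquad C=C(\alpha,K,L),
\]
then $\norm{\tilde f-\fd}_2\le8L\delta$ with probability at least $1-\eta$.
\end{theorem}

\begin{proof}
Take $\psi$ as in the proof of Theorem~\ref{thm:main}. In the proof of Proposition~\ref{prop:sampling}, restrict $\GG$ to the subclass $\GG'$ in which $u$ is $2s$-sparse. Enumerating the supports, and taking an $\ell^1$ net on each support and a grid for $\rho$, gives $H(\GG',\tau,0)\le Cs\log(N/\tau)$. Use this bound for $\tau\le s^{-\alpha}$ and \eqref{eq:H} for $\tau>s^{-\alpha}$. With $\zeta=1/(4KL\sqrt s)$,
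\[
\int_0^1\tau H(\GG',\tau,\zeta^2/16)\,d\tau\le C\big(s^{1-2\alpha}+\log^2(2s)\big)\log N\le Cs^{1-2\alpha}\log N .
\]
So Lemma~\ref{lem:level} applies to $\GG'$. For $h=\tilde f-\fd$ we have $\norm{\psi(h)}_n\le2\delta$ and $\norm h_1\le\sqrt{2s}\norm h_2$. Hence
\[
\norm h_2\le L\big(4\delta+\zeta K\norm h_1\big)\le4L\delta+\tfrac12\norm h_2.\qedhere
\]
\end{proof}

\section{Lower Bounds and Optimality}\label{sec:lower}

We now show that the exponents in Theorems~\ref{thm:main} and~\ref{thm:l0} cannot be improved. The counterexamples have scalar outputs, unit weights and exact data. They are bi-Lipschitz from $\ell^2$ to $L^2(\mu)$, so an upper bound to complement Assumption~\ref{ass:stable} would not help.

\subsection{Localized Perturbations}

Call a finite set $\CC\subset\RR^N$ \emph{$m$-separated} if any two of its points differ by at least $1/m$ in at least $m/4$ coordinates. We use two forms of the Varshamov--Gilbert bound \cite[Lemmas~4.7 and~4.10]{Massart}. The set $\{\pm\frac1{2m}\}^m$ has an $m$-separated subset with at least $e^{m/8}$ elements. For $N\ge4s$, the vectors in $\{0,1/s\}^N$ with exactly $s$ nonzero entries contain an $s$-separated subset with at least $\exp(cs\log(N/s))$ elements.

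\begin{lemma}\label{lem:bump}
For every integer $m\ge1$ there is a $C^1$ function $\beta:\RR^N\to[0,1]$ with $\beta(0)=1$ and the following properties, in which $C$ is absolute.
\begin{enumerate}[(i)]
\item If $\CC$ is $m$-separated, the functions $\beta(\cdot-v)$, $v\in\CC$, have disjoint supports. Also, $\beta(u)=0$ if $|u_j|\ge\frac1{2m}$ for at least $m$ indices $j$.
\item Let $\CC$ be $m$-separated and $P_x(f)=\sum_{v\in\CC}c_v(x)\beta(f-v)$, with $|c_v(x)|\le a$. Then $P_x$ is $(Cam^\alpha,\alpha)$-smooth for every $\alpha\in[0,1]$, and
\[
\norm{P(f)-P(g)}_\mu\le C\sqrt m\,\max_v\norm{c_v}_\mu\,\norm{f-g}_2 .
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\vartheta(t)=t^2/2$ for $|t|\le1$ and $\vartheta(t)=|t|-1/2$ otherwise. Fix a smooth $\chi:[0,\infty)\to[0,1]$ with $\chi(0)=1$ and $\chi=0$ on $[1/64,\infty)$. Set
\[
\Phi(u)=\frac1m\sum_j\vartheta(mu_j),\qquad \beta=\chi\circ\Phi .
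\]
For distinct $v,v'\in\CC$ we have $\Phi((v-v')/2)\ge1/32$. Since $\Phi$ is even and convex, $\Phi(f-v)$ and $\Phi(f-v')$ cannot both be at most $1/64$. For $u$ as in (i), $\Phi(u)\ge1/8$. This proves (i).

Next, $\partial_j\Phi(u)=\vartheta'(mu_j)$, where $\vartheta'$ is $1$-Lipschitz, $|\vartheta'|\le1$ and $(\vartheta')^2\le2\vartheta$. In particular $\norm{\nabla\Phi}_2^2\le2m\Phi$. The chain rule gives $|\partial_j\beta|\le C$, $\norm{\nabla\beta}_2\le C\sqrt m$, and
\[
|\partial_j\beta(f)-\partial_j\beta(g)|\le C\min\{1,m\norm{f-g}_1\}\le Cm^\alpha\norm{f-g}_1^\alpha .
\]
At most one term of $P_x$ is active at each point, so (ii) follows.
\end{proof}

\subsection{Lower Bound for $\ell^1$-Regularization}

In the rest of this section, $K_0$ and $N_0$ are sufficiently large absolute constants.

\begin{theorem}\label{thm:lowerl1}
Let $0\le\alpha<1/2$ and $N\ge N_0$, and let $s=4^k$, $k\ge0$, satisfy $N^{2\alpha}\le s\le N/\log N$. There are an $s$-sparse $\fd\in B$ and a model satisfying Assumption~\ref{ass:smooth} with $K=K_0$ and
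\begin{equation}\label{eq:iso}
(1-C/N)\norm{f-g}_2\le\norm{A(f)-A(g)}_\mu\le(1+C/N)\norm{f-g}_2
\end{equation}
such that the following holds. If $n\le N/(100\log N)$ and the data are exact, then with probability at least $0.9$, every solution $\hat f$ of \eqref{eq:BP} and every minimizer $\hat f=\hat f_\la$, for every $\la>0$, satisfy
\[
\norm{\hat f-\fd}_1\ge\tfrac12\norm\fd_1,\qquad \norm{\hat f-\fd}_2\ge\tfrac12\norm\fd_2 .
\]
\end{theorem}

For $\alpha>0$ and large $s$ one may take $N=\lfloor s^{1/(2\alpha)}\rfloor$. For $\alpha=0$ one may take $s=1$ and any $N\ge N_0$.

\begin{proof}
\textbf{The model.}
Put $m=N-s\ge N/2$ and $\fd=(e_1+\dots+e_s)/s$. Choose an $m$-separated set $\CC\subset\{0\}^s\times\{\pm\frac1{2m}\}^m$ with $|\CC|\ge e^{m/8}$.

The $4\times4$ matrix with $-1$ on the diagonal and $1$ elsewhere has orthogonal columns and row sums $2$. Let $(x^1,\dots,x^s)$ be a uniformly chosen row of its $k$th tensor power, and let the other $m$ coordinates of $x\in\RR^N$ be independent random signs. Then
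\[
\EE\inner{x,f}^2=\norm f_2^2,\qquad \inner{x,\fd}=s^{-1/2}.
\]
A design point is $X=(x,(\xi_v)_{v\in\CC})$, where the $\xi_v$ are Bernoulli variables of mean $N^{-3}$, independent of each other and of $x$. Define
\[
A_X(f)=\inner{x,f}+\sum_{v\in\CC}c_v(X)\beta(f-v),\qquad
c_v(X)=\xi_v\,\inner{x,\fd-v}\,\mathbf 1_{\{|\inner{x,v}|\le s^{-1/2}\}} .
\]
We have $|c_v|\le2s^{-1/2}\le2m^{-\alpha}$ and $\norm{c_v}_\mu\le2N^{-3/2}$. Lemma~\ref{lem:bump} gives Assumption~\ref{ass:smooth}, the estimate \eqref{eq:iso}, and $A_X(\fd)=\inner{x,\fd}$.

\smallskip\noindent\textbf{A cheaper interpolant.}
Call $v\in\CC$ admissible if $|\inner{x_i,v}|\le s^{-1/2}$ for all $i\le n$. Since $\norm v_2^2=1/(4m)$, Hoeffding's inequality shows that $v$ fails to be admissible with probability at most $2ne^{-2m/s}\le2n/N$. By Markov's inequality, at least half of $\CC$ is admissible with probability at least $1-4n/N$.

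Condition on $x_1,\dots,x_n$ for which this occurs. The events that $\xi_v=1$ in all $n$ samples are independent over $v$ and have probability $N^{-3n}$. The probability that none of them occurs for an admissible $v$ is at most
\[
\exp\big(-\tfrac12e^{m/8}N^{-3n}\big)\le\exp\big(-\tfrac12e^{N/16-3N/100}\big).
\]
Thus, with probability at least $0.9$, some $v\in\CC$ satisfies $A_{X_i}(v)=A_{X_i}(\fd)$ for all $i$.

Since $\norm v_1=1/2$ and $J_\la(v)=\la/2$, all the minimizers in the statement have $\norm{\hat f}_1\le1/2$. The first $s$ coordinates of $\hat f-\fd$ therefore have $\ell^1$ norm at least $1/2$, and $\ell^2$ norm at least $1/(2\sqrt s)$.
\end{proof}

\begin{remark}\label{rem:noise}
The power of $n$ in Proposition~\ref{prop:noise} is also sharp for $\alpha<1/2$. Take $N=m=8n$, and label $2^n$ points $v$ of an $m$-separated subset of $\{\pm\frac1{2m}\}^m$ by the sign vectors $a(v)\in\{\pm1\}^n$. For distinct design points, put $\psi_{x_i}=m^{-\alpha}\sum_va_i(v)\beta(\cdot-v)$. These maps are $(C,\alpha)$-smooth and vanish at $0$. Every $\eps\in\{\pm1\}^n$ satisfies $\inner{\eps,\psi(v)}_n=(8n)^{-\alpha}$ for one of the points $v$.
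\end{remark}

\subsection{Lower Minimax Bound}

\begin{theorem}\label{thm:lowerall}
Let $0\le\alpha<1/2$, $s\ge s_0(\alpha)$ and $N\ge4s$. There is a model satisfying Assumption~\ref{ass:smooth} with $K=K_0$ and
\[
\tfrac12\norm{f-g}_2\le\norm{A(f)-A(g)}_\mu\le C\norm{f-g}_2
\]
with the following property. If $n\le c\,s^{2-2\alpha}\log(N/s)$, then for every estimator $\hat f$ based on exact data there is an $s$-sparse $\fd\in B$ such that $\PP(\norm{\hat f-\fd}_1\ge1/4)\ge1/2$.
\end{theorem}

\begin{proof}
\textbf{The model.}
Choose a set $\CC\subset\{0,1/s\}^N$ of vectors with exactly $s$ nonzero entries and $\log|\CC|\ge cs\log(N/s)$. By \cite[Lemma~4.10]{Massart}, we may require any two of them to differ in at least $s/2$ coordinates. A design point is $X=(x,\xi_0,(\xi_v)_{v\in\CC})$. The coordinates of $x\in\RR^N$ and the $\xi_v$ are random signs, $\xi_0$ is Bernoulli with mean $s^{2\alpha-1}$, and all are independent. With $m=s$ in Lemma~\ref{lem:bump}, define
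\[
A_X(f)=\inner{x,f}+\sum_{v\in\CC}\big(s^{-\alpha}\xi_0\xi_v-t_v(x)\big)\beta(f-v),\qquad
t_v(x)=\inner{x,v}\mathbf 1_{\{|\inner{x,v}|\le s^{-\alpha}\}} .
\]
The coefficients are bounded by $2s^{-\alpha}$ and have $L^2(\mu)$ norm at most $2s^{-1/2}$. Lemma~\ref{lem:bump} gives Assumption~\ref{ass:smooth} and the upper Lipschitz bound.

For the lower bound, put $d_v=\beta(f-v)-\beta(g-v)$. At most two of these numbers are nonzero. We have $A(f)-A(g)=P+Q$, where
\[
P=\inner{x,f-g}-\sum_vd_vt_v,\qquad Q=s^{-\alpha}\xi_0\sum_vd_v\xi_v .
\]
The functions $P$ and $Q$ are orthogonal, $\norm Q_\mu=s^{-1/2}\norm d_2$, and $\norm{t_v}_\mu\le s^{-1/2}$. Hence
\[
\norm{f-g}_2\le\norm P_\mu+s^{-1/2}\norm d_1\le\norm P_\mu+\sqrt2\norm Q_\mu\le\sqrt3\,\norm{A(f)-A(g)}_\mu .
\]

\smallskip\noindent\textbf{The information in one sample.}
Let $\fd=v$ be uniform on $\CC$ and independent of the design. An observation is
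\[
y=s^{-\alpha}\xi_0\xi_v+W,\qquad W=\inner{x,v}-t_v(x).
\]
The variable $W$ takes at most $s+1$ nonzero values, and $\pi:=\PP(W\ne0)\le2\exp(-s^{1-2\alpha}/2)$. Its Shannon entropy is at most $\pi\log(e(s+1)/\pi)$, which is at most $s^{2\alpha-1}$ for $s\ge s_0(\alpha)$. The entropy of $\xi_0\xi_v$ given $\xi_0$ is $s^{2\alpha-1}\log2$. So the entropy of $y$ given $X$ is at most $2s^{2\alpha-1}$, and the mutual information between $v$ and the whole sample is at most $2ns^{2\alpha-1}$.

By Fano's inequality, every rule for identifying $v$ errs with probability at least
\[
1-\frac{2ns^{2\alpha-1}+\log2}{\log|\CC|}\ge\frac12 .
\]
Points of $\CC$ are at $\ell^1$ distance at least $1/2$ from each other. Applying the bound to the point of $\CC$ nearest to $\hat f$ proves the claim.
\end{proof}

\subsection{Optimality of the Sample Sizes}

Fix $0<\alpha\le1$ and $p\ge\max\{2,1/(2\alpha)\}$. Consider all models with $N\le s^p$ that satisfy Assumptions~\ref{ass:smooth} and~\ref{ass:stable} with unit weights, $K=K_0$ and $L=2$. Let $n_1(s)$ be the least sample size for which \eqref{eq:BP} recovers each $s$-sparse $\fd\in B$ from exact data with probability at least $2/3$, in each of these models. Define $n_*(s)$ in the same way for the best estimator, which may depend on the model.

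\begin{corollary}[The threshold]\label{cor:optimal}
As $s\to\infty$,
\[
n_1(s)=s^{\max\{1,\,1/(2\alpha)\}+o(1)},\qquad n_*(s)=s^{\max\{1,\,2-2\alpha\}+o(1)}.
\]
For $\alpha<1/2$ we have, more precisely, $n_*(s)\asymp s^{2-2\alpha}\log s$.
\end{corollary}

\begin{proof}
The upper bounds are Theorems~\ref{thm:main} and~\ref{thm:l0}. For $\alpha<1/2$ the lower bounds follow from Theorem~\ref{thm:lowerl1}, with $s$ rounded down to a power of four, and from Theorem~\ref{thm:lowerall} with $N=s^2$. Finally, $n_1(s)\ge n_*(s)\ge s$ for all $\alpha$, because fewer than $s$ linear measurements cannot determine a uniformly distributed point of $B\subset\RR^s$.
\end{proof}

For $\alpha<1/2$ the two exponents differ by $(1-2\alpha)^2/(2\alpha)>0$. Thus $\ell^1$-regularization has the optimal exponent if and only if $\alpha\ge1/2$.

\section{Examples}\label{sec:examples}

\subsection{Inverse Scattering in a Layered Medium}

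Recovering a sparse sequence of reflectors is one of the oldest uses of the $\ell^1$ penalty, usually after linearization \cite{SS}. We treat the exact model for layers of equal travel time \cite{BB}.

Let $2v_j$ be the jump of the logarithm of the impedance at the $j$th interface, and put $t_j=\tanh v_j$. A frequency corresponds to a point $z$ of the unit circle. The reflection response is $r_v=r_v^{(1)}$, where
\begin{equation}\label{eq:schur}
r_v^{(N+1)}=0,\qquad r_v^{(j)}(z)=\frac{t_jz^j+r_v^{(j+1)}(z)}{1+t_jz^{-j}r_v^{(j+1)}(z)} .
\end{equation}
This is the Schur recursion of nonlinear Fourier analysis \cite{TT}. Fix any $R>0$. Let $\mu$ be uniform on the circle, $\YY=\mathbb C$, and $A(f)=r_{Rf}$.

\begin{proposition}\label{prop:layers}
Assumptions~\ref{ass:smooth} and~\ref{ass:stable} hold with $\alpha=1$, unit weights, and constants that depend only on $R$.
\end{proposition}

\begin{proof}
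Put
\[
E_j=\begin{pmatrix}0&z^j\\z^{-j}&0\end{pmatrix},\qquad
T_v=e^{v_1E_1}\cdots e^{v_NE_N}=\begin{pmatrix}\bar{\mathsf a}&\mathsf b\\\bar{\mathsf b}&\mathsf a\end{pmatrix},\qquad |\mathsf a|^2-|\mathsf b|^2=1 .
\]
Step $j$ of \eqref{eq:schur} is the M\"obius action of $e^{v_jE_j}$, so $r_v=\mathsf b/\mathsf a$. All partial derivatives of $T_v$ have operator norm at most $e^{\norm v_1}$, and $|\mathsf a|\ge1$. This gives Assumption~\ref{ass:smooth}.

\smallskip\noindent\textbf{Weak reflectors.}
Let $\norm v_1,\norm{v'}_1\le\theta$ and $h=v-v'$. We claim that
\begin{equation}\label{eq:T}
\Big\lVert T_v-T_{v'}-\sum_jh_jE_j\Big\rVert_\mu\le(e^{2\theta}-1)\norm h_2,
\end{equation}
where matrices carry the operator norm. At a point of the segment from $v'$ to $v$, the derivative of $T$ in the direction $h$ is $\sum_jh_jP_jE_jQ_j$. Here $P_j$ is the product of the first $j$ factors and $Q_j$ is the product of the others. Write
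\[
P_j=I+\sum_{k\le j}(P_k-P_{k-1}),\qquad Q_j=I+\sum_{l>j}(Q_{l-1}-Q_l).
\]
For each of the two sequences, the supremum norms of the increments sum to at most $e^\theta-1$. After expanding, the sum over $j$ in each term runs over an interval, and any such sum $\sum h_jE_j$ has $L^2(\mu)$ norm at most $\norm h_2$. The term containing both identities is $\sum_jh_jE_j$, and the others contribute at most $(e^{2\theta}-1)\norm h_2$. Integration along the segment proves \eqref{eq:T}.

For $\theta\le1$ we also have $|\mathsf a-1|,|\mathsf b'|\le C\theta$, and
\[
r_v-r_{v'}=\frac{\mathsf b-\mathsf b'}{\mathsf a}+\frac{\mathsf b'(\mathsf a'-\mathsf a)}{\mathsf a\mathsf a'} .
\]
Hence there is an absolute $\theta_0>0$ such that
\begin{equation}\label{eq:born}
\Big\lVert r_v-r_{v'}-\sum_jh_jz^j\Big\rVert_\mu\le\tfrac15\norm h_2\qquad\text{if }\norm v_1,\norm{v'}_1\le\theta_0 .
\end{equation}

\smallskip\noindent\textbf{Layer stripping.}
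Now let $\norm v_1,\norm{v'}_1\le R$, and allow constants to depend on $R$. A greedy choice divides $\{1,\dots,N\}$ into at most $C$ consecutive intervals, each of which is a singleton or satisfies $\norm{v_I}_1+\norm{v'_I}_1\le\theta_0$. Let $I=[k,l)$ be one of them, and put $D_k=\norm{r_v^{(k)}-r_{v'}^{(k)}}_\mu$.

By induction in \eqref{eq:schur}, $z^{-j}r_v^{(j)}$ is analytic and of modulus less than one in the closed disc, and $r_v^{(k)}$ agrees with $r_{v_I}$ modulo $z^l$. In the case of small mass, projecting \eqref{eq:born} for $v_I,v_I'$ onto the frequencies in $I$ gives $\norm{h_I}_2\le2D_k$. For a singleton, the coefficient of $z^k$ in $r_v^{(k)}$ is $\tanh v_k$. In both cases $\norm{h_I}_2\le CD_k$.

Finally, $r_v^{(l)}$ is the image of $r_v^{(k)}$ under the M\"obius action of $T_{v_I}^{-1}$. On the closed disc, the denominator of this transformation has modulus at least $e^{-R}$. The image is therefore a Lipschitz function of the matrix and the point. By \eqref{eq:T}, $D_l\le C(D_k+\norm{h_I}_2)\le CD_k$. Iterating over the boundedly many intervals gives $\norm h_2\le CD_1$.
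\end{proof}

By Theorem~\ref{thm:uniform}(i), $C(R)\,s\log^2(2s)\log N$ random frequencies allow exact and stable $\ell^1$ recovery of all media with $s$ reflectors and $\norm v_1\le R$. The reflectors need not be separated. Corollary~\ref{cor:rate} gives the error under random noise. If $R\le\theta_0$, then \eqref{eq:born} implies \eqref{eq:cone}, so the result on stationary points applies as well.

\subsection{Identification of a Reaction Coefficient}

We turn to the coefficient problem considered in \cite{ABHR,MH}. Let $\mu$ be uniform on $\XX=(0,1)^d$, $d\le3$. Let $\phi_1,\dots,\phi_N$ be the first Dirichlet eigenfunctions $\prod_i\sin(\pi k_ix^i)$, with eigenvalues $\Lambda_1\le\dots\le\Lambda_N$. Put $\omega_j=\Lambda_1/\Lambda_j$ and $\omega f=(\omega_jf_j)_j$. For any fixed $c_0>0$ and $f\in5B$, let $A(f)=u_f$ solve
\[
-\Delta u_f+c_fu_f=0\ \text{ in }\XX,\qquad u_f=1\ \text{ on }\partial\XX,\qquad c_f=c_0\Big(1+\frac15\sum_jf_j\phi_j\Big).
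\]
This problem is ill-posed of order two. If the penalty carries the same weights as the stability estimate, the sample size still depends on the \emph{number} of active modes, and only logarithmically on their frequencies.

\begin{theorem}\label{thm:pde}
Let Assumption~\ref{ass:noise} hold and $\fd\in B$. Let $\hat f$ minimize $\norm{A(f)-y}_n^2+\la\norm{\omega f}_1$ over $B$, with $\la>0$. If
\[
n\ge Cs\big(\log^2(2s)\log N+\log(1/\eta)\big),\qquad \la\ge C\Sigma\sqrt{\ell/n},
\]
then, with probability at least $1-\eta$,
\[
\norm{\omega(\hat f-\fd)}_1+\sqrt s\,\norm{\omega(\hat f-\fd)}_2\le C\Big(\min_{|T|\le s}\norm{(\omega\fd)_{T^c}}_1+s\la+\frac{\delta^2}\la\Big).
\]
On the same event, if the data are exact and $\fd$ is $s$-sparse, then $\fd$ is the unique minimizer of $\norm{\omega f}_1$ among the $f\in B$ that fit the data. The constants depend only on $c_0$.
\end{theorem}

\begin{proof}
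\textbf{Derivatives.}
On $5B$ we have $0\le c_f\le2c_0$. Comparison with $1$ and $\exp(-\sqrt{2c_0}\,x^1)$ gives $e^{-\sqrt{2c_0}}\le u_f\le1$. Moreover, $u_f$ is bounded in $H^2\subset W^{1,6}$. The Dirichlet inverse $G_f=(-\Delta+c_f)^{-1}$ satisfies
\[
\norm{G_f(g+\operatorname{div}F)}_\infty\le C(\norm g_\infty+\norm F_{L^6})
\]
by \cite[Theorem~8.16]{GT}. Differentiating the equation gives
\[
\partial_ju_f=-\tfrac{c_0}5G_f(\phi_ju_f),\qquad \partial_k\partial_ju_f=-\tfrac{c_0}5G_f(\phi_j\partial_ku_f+\phi_k\partial_ju_f).
\]
The product rule gives
\[
\Lambda_j\phi_ju_f=(-\Delta+c_f)(\phi_ju_f)+2\operatorname{div}(\phi_j\nabla u_f)-2c_f\phi_ju_f .
\]
Applying $G_f$, we obtain
\begin{equation}\label{eq:tame}
\norm{\partial_ju_f}_\infty\le C\omega_j,\qquad \norm{\partial_k\partial_ju_f}_\infty\le C(\omega_j+\omega_k).
\end{equation}

\smallskip\noindent\textbf{Stability.}
We have $(c_f-c_g)u_g=-(-\Delta+c_f)(u_f-u_g)$. Test this identity with $v/u_g$, where $v\in H^2\cap H^1_0$. Since $H^2$ is an algebra and $1/u_g$ is bounded in it,
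\[
|\inner{c_f-c_g,v}_{L^2}|\le C\norm{u_f-u_g}_\mu\norm{\Delta v}_{L^2}.
\]
Taking the supremum over $v$ yields
\begin{equation}\label{eq:pdestab}
\norm{\omega(f-g)}_2\le C\norm{A(f)-A(g)}_\mu .
\end{equation}

\smallskip\noindent\textbf{Rescaling.}
Choose $J=O(\log N)$ with $2^{-J}\le\omega_N$. For $\tau\in\{1,\frac12,\dots,2^{-J}\}$, introduce the coordinates $\tilde h_j=\frac12(1+\omega_j/\tau)h_j$ and the maps
\[
\psi_x(\tilde h)=\tau^{-1}\big(A_x(\fd+h)-A_x(\fd)\big).
\]
If $\tilde h\in2B$, then $\fd+h\in5B$. By \eqref{eq:tame}, $\psi_x$ is $(C,1)$-smooth on $2B$, uniformly in $\tau$. Apply Propositions~\ref{prop:sampling} and~\ref{prop:noise} for each $\tau$, with $\zeta=c/\sqrt s$ and failure probability $\eta/(2J+2)$.

Given $h\in2B$, take the smallest of these $\tau$ with $\norm{\omega h}_1\le2\tau$. Then $\tilde h\in2B$. Either $\tau<\norm{\omega h}_1$ or $\tau\le\omega_N$, and in both cases
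\[
\tau\norm{\tilde h}_1=\tfrac12\big(\tau\norm h_1+\norm{\omega h}_1\big)\le\tfrac32\norm{\omega h}_1 .
\]
Hence $F=A(\fd+h)-A(\fd)$ satisfies
\[
\norm F_\mu\le2\norm F_n+C\zeta\norm{\omega h}_1,\qquad |\inner{\eps,F}_n|\le C\Sigma\sqrt{\ell/n}\,\norm{\omega h}_1 .
\]
Together with \eqref{eq:pdestab}, these are the estimates used in the proof of Theorem~\ref{thm:main}. That proof now applies to the vectors $\omega\hat f$ and $\omega\fd$, with unit weights in Lemma~\ref{lem:basic}.
\end{proof}

\section{Discussion}\label{sec:discussion}

\paragraph{Role of the Kernel Assumption.}
The following observation explains why the RKHS has to be dropped in order to reach the regime $n\ll N$.

\begin{remark}\label{rem:rkhs}
Suppose, as in \cite{ABHR}, that $A$ is $L_A$-Lipschitz from $\ell^1$ to a Hilbert space whose embedding in $L^2(\mu;\YY)$ has Hilbert--Schmidt norm at most $\kappa$. Let Assumption~\ref{ass:stable} hold with $w_1\ge w_2\ge\cdots$. By Rademacher's theorem, $A$ is differentiable at some interior point of $B$. Its derivative on the first $j$ coordinates has Hilbert--Schmidt norm at most $L_A\sqrt j$. After composition with the embedding, it has trace norm at most $\kappa L_A\sqrt j$ and $j$ singular values of size at least $w_j/L$. Thus $(\kappa L_AL)^2w_j^{-2}\ge j$. With $K=\kappa L_A$, a single active coordinate of index $j$ already forces $\bar s\ge j$.
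\end{remark}

\paragraph{Computation.}
Theorem~\ref{thm:main} concerns global minimizers of a functional that is nonconvex in general, and it makes no claim about the cost of finding them. Theorem~\ref{thm:uniform}(ii) removes the need for global optimization only under \eqref{eq:cone}.

\paragraph{Remaining Questions.}
The lower bounds are worst-case statements, proved with operators built for the purpose. We have not determined the exact logarithmic factors in $n_1(s)$, nor whether the logarithm in $\gamma_{1/2}$ is needed. For $1/2\le\alpha<1$, our guarantee holds for each fixed unknown. Recovery of all unknowns from one design is proved only for $\alpha=1$.

\section{Conclusion}

For nonlinear forward operators that are stable in mean square, the sample complexity of sparse recovery is governed by the H\"older exponent of the derivative in $\ell^1$ geometry. From exponent $1/2$ upward, $\ell^1$-regularization obeys the same sample size bound as in linear compressed sensing. Below $1/2$, every method needs a superlinear number of samples in the worst case, and $\ell^1$-regularization needs polynomially more than the best one.

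\appendix
\section{Probabilistic Comparison of Norms}

The following lemma adapts the level-set arguments of \cite{Bourgain,HR,BDJR} to Definition~\ref{def:H}.

\begin{lemma}\label{lem:level}
Let $1<q\le2$ and $0<\zeta\le1$, and suppose that $\norm{g(x)}\le1$ for all $g\in\GG$ and $x\in\XX$. There are $C,c$, depending only on $q$, such that if
\[
n\ge C\zeta^{-2}\Big(\log(1/\eta)+\int_{c\zeta}^1\tau H(\GG,\tau,\zeta^2/16)\,d\tau\Big),
\]
then with probability at least $1-\eta$, all $g\in\GG$ satisfy
\[
\norm g_\mu\le q\norm g_n+\zeta,\qquad \norm g_n\le q\norm g_\mu+\zeta .
\]
\end{lemma}

\begin{proof}
Put $p=q^{1/4}$, $\theta=\zeta^2/16$, $\tau_k=p^{-k}$ and $\rho_k=\tau_{k+1}-\tau_{k+2}$. Let $k_0$ be the first index with $\tau_{k_0}\le\zeta/2$. For $1\le k\le k_0$, let $\mathcal F_k$ attain $H_k:=H(\GG,\rho_k,\theta)$.

Let $(\nu,\nu')$ be either ordering of $(\mu,\mu_n)$. By Bernstein's inequality and a union bound, with probability at least $1-\eta$,
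\[
\nu(E)\le p\,\nu'(E)+a_k,\qquad a_k:=\frac Cn\big(H_k+k+\log(1/\eta)\big),
\]
for both orderings, all $k\le k_0$, and all sets $E=\{\norm F>\tau_{k+1}\}$ with $F\in\mathcal F_k$. We work on this event.

Fix $g\in\GG$ and $k$. By Fubini's theorem, some $F\in\mathcal F_k$ satisfies $\norm{F-g}\le\rho_k$ outside a set of $(\mu+\mu_n)$-measure at most $2\theta$. Outside that set,
\[
\{\norm g>\tau_k\}\subset\{\norm F>\tau_{k+1}\}\subset\{\norm g>\tau_{k+2}\}.
\]
Therefore $\nu(\norm g>\tau_k)\le p\,\nu'(\norm g>\tau_{k+2})+4\theta+a_k$. The layer-cake formula gives
\[
\norm g_\nu^2\le\tau_{k_0}^2+\sum_{k=1}^{k_0}(\tau_{k-1}^2-\tau_k^2)\,\nu(\norm g>\tau_k),\qquad
\norm g_{\nu'}^2\ge\sum_{k=1}^{k_0}(\tau_{k+2}^2-\tau_{k+3}^2)\,\nu'(\norm g>\tau_{k+2}).
\]
The coefficients in the two sums differ by the factor $p^6$. Hence
\[
\norm g_\nu^2\le p^7\norm g_{\nu'}^2+\frac{\zeta^2}2+C\sum_{k=1}^{k_0}\tau_k^2a_k .
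\]
Since $H$ is nonincreasing in $\tau$, we have $\tau_k^2H_k\le C\int_{\rho_{k+1}}^{\rho_k}\tau H(\GG,\tau,\theta)\,d\tau$. Also $\rho_{k_0+1}\ge c\zeta$ and $\sum_kk\tau_k^2\le C$. The hypothesis on $n$ therefore makes the last term at most $\zeta^2/2$. As $p^7\le q^2$, the claim follows by taking square roots.
\end{proof}

\end{document}
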